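\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb,booktabs}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{standassumption}{Standing Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\FVR}{F_{\textup{VR}}}
\newcommand{\fineass}{\hfill$\blacksquare$}

\begin{document}

\title{The sample complexity of stochastic Nash equilibrium seeking in restricted monotone games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

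\begin{abstract}
We consider stochastic convex games whose pseudogradient is cocoercive, strongly monotone or monotone only with respect to one equilibrium. We ask how many gradient samples are needed to bring the expected Nikaido--Isoda gap below a small $\eps$. For a fixed number $N\geq2$ of agents, compact feasible sets of arbitrary dimension and independent samples with second moment bound $\sigma^2$, the answer is $\Theta(\eps^{-3})$ under restricted cocoercivity and $\Theta(\eps^{-4})$ under restricted strict or mere monotonicity. Under restricted $\mu$-strong monotonicity with a large restricted condition number $\kappa$, it is $\kappa\sigma^2/(\mu\eps)$ up to a factor $\ln\kappa$. The upper bounds are attained by a distributed forward--backward algorithm that evaluates the pseudogradient at a random unilateral deviation. The lower bounds hold for all randomized algorithms. The classic stochastic forward--backward algorithm, with a prescribed schedule and the usual step size bounds, is not optimal: it needs order $\eps^{-4}$ samples in the cocoercive case and loses a factor $\kappa$ in the strongly monotone one.
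\end{abstract}

\section{Introduction}

In 1955, Nikaid\^o and Isoda studied convex games through the total amount that the agents can save by deviating unilaterally \cite{nikaido}. This quantity, the \textit{gap}, vanishes exactly at the Nash equilibria, and a decision with gap at most $\eps$ is an $\eps$-Nash equilibrium. In a stochastic Nash equilibrium problem (SNEP) the costs are expected values known only through samples. The basic question is then how many samples a gap of $\eps$ requires.

For monotone games with Lipschitz pseudogradient, about $\eps^{-2}$ samples suffice \cite{chenluo,jlz}. However, Franci and Grammatico \cite{fg} showed that the stochastic forward--backward (SFB) algorithm converges under much weaker conditions. It is enough that strong monotonicity, strict monotonicity or cocoercivity be \textit{restricted}, that is, hold only between a solution and the other points. They motivate these conditions with games under partial decision information \cite{pavel}. Their theorems are asymptotic, which leaves two questions. What does it cost, in samples, to have a property only at the solution? Is SFB the fastest way to exploit it?

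Rates are available for other accuracy measures. Under restricted strong monotonicity, SFB reduces the squared distance from the solution at rate $\mc O(1/K)$ \cite{loizou,beznosikov,xiao}. Under restricted monotonicity and global Lipschitz continuity, extrapolation methods reach a residual of $\eps$, hence a gap of order $\eps$, with about $\eps^{-4}$ samples \cite{kll,alacaoglu}. To our knowledge, this was also the best dimension-free bound on the gap under restricted cocoercivity. These analyses treat the game as a variational inequality, and make no quantitative use of the convexity of each cost in its owner's decision.

\begin{table}[h]
\begin{center}
\begin{tabular}{lccc}
\toprule
 & Global & Restricted, & Restricted,\\
 & \cite{jlz} & optimal & SFB (at least)\\
\midrule
\textsc{Cocoercive} & $\frac{\sigma^2D^2}{\eps^2}$ & $\frac{\sigma^2D^4}{\beta\eps^3}$ & $\frac{\sigma^2D^6}{\beta^2\eps^4}$\\\midrule
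\textsc{Strongly mon.} & $\frac{\sigma^2}{\mu\eps}$ & $\frac{\kappa\sigma^2}{\mu\eps}$ & $\frac{\kappa^2\sigma^2}{\mu\eps}$\\\midrule
\textsc{(Strictly) mon.} & $\frac{\sigma^2D^2}{\eps^2}$ & $\frac{\sigma^2G^2D^4}{\eps^4}$ & --\\
\bottomrule
\end{tabular}
\end{center}
\caption{Samples for an expected gap $\eps$, with $N$ fixed, $\eps$ small and $\kappa$ large. The first column omits logarithms (Remark \ref{rem_global}). The second is Corollary \ref{cor_main} and omits a factor $\ln\kappa$ in one upper bound. The third is Theorem \ref{theo_sfb}.}\label{table}
\end{table}

We answer both questions by exploiting that convexity; see Table \ref{table}. For a fixed number of agents, arbitrary dimension and small $\eps$, the contributions are as follows.
\begin{itemize}
\item Under restricted cocoercivity, the optimal number of samples is of order $\eps^{-3}$, with no logarithmic factor.
\item Under restricted strong monotonicity and restricted Lipschitz continuity, it is linear in the condition number $\kappa$, for large $\kappa$ and up to a factor $\ln\kappa$.
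\item Under restricted monotonicity, strict or not, it is of order $\eps^{-4}$. The upper bound needs no Lipschitz continuity of the pseudogradient.
\item One distributed scheme, suitably tuned, gives all three upper bounds. The lower bounds hold even for centralized algorithms, on two-agent games with a unique equilibrium and a globally Lipschitz pseudogradient.
\item In the first two classes, SFB misses the optimal rate for every prescribed sequence of batch sizes and of step sizes within the bounds of \cite{fg}, even with averaging.
\end{itemize}

Several ingredients are borrowed. Evaluating the operator at a trial point, to separate the iterate from the solution, is the principle of the extragradient and hyperplane projection methods \cite{korpelevich,konnov,solodov} and of the ellipsoid method in \cite{anagnostides}. Our trial point comes instead from an inexact proximal best response, a tool used in \cite{lei} under a contraction hypothesis. Sampling a gradient at a random point of a segment is as in \cite{zhang}. The lower bounds follow the probabilistic zero-chain method of \cite{arjevani}, with flat regions that hide directions as in \cite{woodworth}. The new parts are the multiscale look-ahead and the hard games.

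\subsection{Notation and preliminaries}
Standing Assumptions are always in force, whereas Assumptions apply only where they are invoked. Norms are Euclidean, $\col(\cdot)$ stacks vectors and $(a)_+=\max\{a,0\}$. For a proper, lower semicontinuous and convex $g$, $\partial g$ is the subdifferential and $\prox_g(v)=\operatorname{argmin}_u\{g(u)+\frac12\|u-v\|^2\}$. All functions are jointly measurable. The symbol $\mc O$ hides only universal constants.

\section{Stochastic Nash equilibrium problem}\label{sec_snep}

Each agent $i\in\mc I=\{1,\dots,N\}$, $N\geq2$, chooses $x_i\in\Omega_i\subset\RR^{n_i}$. We write $x=(x_i,x_{-i})\in\Omega=\prod_i\Omega_i$. The cost of agent $i$ is
\begin{equation}\label{eq_cost}
\JJ_i(x)=f_i(x)+g_i(x_i),\qquad f_i(x)=\EE[f_i(x,\xi_i)].
\end{equation}

\begin{standassumption}[Convex game]\label{sa_cost}
Each $g_i$ is lower semicontinuous and convex, with nonempty compact domain $\Omega_i$, and $\Omega$ has diameter at most $D$. Each $f_i(\cdot,x_{-i})$ is convex and continuously differentiable.\fineass
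\end{standassumption}

Let $g(x)=\sum_ig_i(x_i)$ and $\FF_i=\nabla_{x_i}f_i$. The pseudogradient is $\FF=\col(\FF_i)_{i\in\mc I}$, and the gap is
\begin{equation}\label{eq_gap}
\gap(x)=\sum_{i\in\mc I}\Big(\JJ_i(x)-\min_{v\in\Omega_i}\JJ_i(v,x_{-i})\Big).
\end{equation}
A stochastic Nash equilibrium (SNE) is a point with zero gap or, equivalently, a solution of $0\in\FF(x)+\partial g(x)$. Throughout, $x^*$ is one SNE, unknown to the agents.

A \textit{sample} is one evaluation of $\hat F_i(x,\xi_i)=\nabla_{x_i}f_i(x,\xi_i)$ at a chosen $x\in\Omega$, with a fresh independent realization of $\xi_i$.

\begin{standassumption}[Samples]\label{sa_noise}
For all $i\in\mc I$ and $x\in\Omega$, $\EE[\hat F_i(x,\xi_i)]=\FF_i(x)$ and $\EE\|\hat F_i(x,\xi_i)-\FF_i(x^*)\|^2\leq\sigma_i^2$, where $\sum_i\sigma_i^2\leq\sigma^2$ and $\sigma>0$.\fineass
\end{standassumption}

We write $\FVR(x)$ for the estimate of $\FF(x)$ in which every agent averages $S$ samples. Its variance is at most $\sigma^2/S$. We study three classes of games.

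\begin{assumption}[Restricted cocoercivity]\label{ass_coco}
For some $\beta>0$ and all $x\in\Omega$,
$$\langle\FF(x)-\FF(x^*),x-x^*\rangle\geq\beta\|\FF(x)-\FF(x^*)\|^2.$$
\end{assumption}

\begin{assumption}[Restricted strong monotonicity]\label{ass_strong}
For some $\ell\geq\mu>0$ and all $x\in\Omega$,
$$\langle\FF(x)-\FF(x^*),x-x^*\rangle\geq\mu\|x-x^*\|^2$$
and $\|\FF(x)-\FF(x^*)\|\leq\ell\|x-x^*\|$. We set $\kappa=\ell/\mu$.\fineass
\end{assumption}

\begin{assumption}[Restricted monotonicity]\label{ass_mon}
For some $G\in(0,\sigma]$ and all $x\in\Omega$, $\langle\FF(x)-\FF(x^*),x-x^*\rangle\geq0$ and $\|\FF(x)-\FF(x^*)\|\leq G$.\fineass
\end{assumption}

The last bound always holds with $G=\sigma$, by Jensen's inequality. If $\FF$ is restricted $\ell$-Lipschitz, it holds with $G=\min\{\sigma,\ell D\}$. The game is restricted \textit{strictly} monotone if the first inequality is strict for $x\neq x^*$.

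\begin{remark}
The constant $\sigma^2$ bounds a second moment, not only a variance. If the variance is at most $\sigma_0^2$ and $\FF$ is restricted $\ell$-Lipschitz, as in \cite[Section IV]{fg}, one can take $\sigma_i^2=\sigma_0^2+\ell^2D^2$. Under Assumption \ref{ass_coco} this applies with $\ell=1/\beta$.\fineass
\end{remark}

\section{Distributed stochastic forward--backward algorithm with look-ahead}

To see the idea, suppose that $\FF(x^*)=0$. Restricted monotonicity at any point $y$ gives
$$\langle\FF(y),x-x^*\rangle\geq\langle\FF(y),x-y\rangle.$$
Let $y$ differ from $x$ only in the decision of agent $i$, and let it move towards a best response. A weighted integral of the right-hand side along this segment is the saving of agent $i$. Hence, if all agents step from $x$ along $-\FF(y)$, the squared distance from $x^*$ decreases in proportion to the gap, rather than to the squared residual.

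The saving may be spread over many length scales. We therefore draw the scale at random and spend fewer samples on the short ones. Algorithm \ref{algo_br} computes a deviation at a given scale, and Algorithm \ref{algo_main} is the main loop.

\begin{algorithm}[t]
\caption{Proximal response $\mathrm{PR}_i(x,\lambda,m)$, $m\geq2$}\label{algo_br}
Initialization: $v^0=x_i$\\
Iteration $t=0,\dots,m-1$: with $\alpha_t=\frac{2}{\lambda(t+2)}$,
$$v^{t+1}=\prox_{\alpha_tg_i}\Big[\frac{2x_i+tv^t}{t+2}-\alpha_t\hat F_i((v^t,x_{-i}),\xi_i^t)\Big]$$
Output: $\sum_{t=2}^m tv^t/\sum_{t=2}^m t$
\end{algorithm}

\begin{algorithm}[t]
\caption{Look-ahead stochastic forward--backward}\label{algo_main}
Initialization: $x^0\in\Omega$, $d^0=\FVR(x^0)$, $x^1=\prox_{\gamma g}[x^0-\gamma d^0]$\\
Iteration $k=1,\dots,K$:
\begin{enumerate}
\item Draw independently $i$ uniform on $\mc I$, $U$ uniform on $[0,1]$ and $j\in\{0,\dots,L-1\}$ with probability $\pi_j$.
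\item Agent $i$ computes $v=\mathrm{PR}_i(x^k,\lambda_j,m_j)$ and announces $y_i^k=x_i^k+2^{-U}(v-x_i^k)$. Let $y^k=(y_i^k,x_{-i}^k)$.
\item Every agent computes its own block of
$$d^k=\omega_j\FVR(y^k)+(1-\omega_j)\FVR(x^k),$$
$$x^{k+1}=\prox_{\gamma g}[x^k-\gamma d^k].$$
\end{enumerate}
Output: $\hat x$ drawn uniformly from $x^1,\dots,x^K$
\end{algorithm}

Let $\tau=\eps/4$. Given $\gamma,\delta,R>0$, $\nu\geq0$ and an integer $L\geq1$, we set
\begin{equation}\label{eq_par}
\begin{aligned}
&\lambda_j=\frac{4^j\tau}{R^2},\quad q_j=\frac{\lambda_j}{\lambda_j+\nu},\quad Z=\sum_{j<L}q_j,\quad \omega_j=\frac{q_j}{Z\pi_j},\\
&H=NZ\ln2,\qquad A=\sum_{j<L}(\lambda_j+\nu)^{-1/2},\\
&K=\Big\lceil\frac{H\delta^2}{\gamma\tau}\Big\rceil,\qquad m_j=1+\Big\lceil\frac{20\sigma^2A\sqrt{\lambda_j+\nu}}{\lambda_j\tau}\Big\rceil.
\end{aligned}
\end{equation}
Unless stated otherwise, we use
\begin{equation}\label{eq_default}
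\pi_j=q_j/Z,\qquad S=\lceil\gamma H\sigma^2/\tau\rceil.
\end{equation}
Then $\omega_j=1$, and step 3 is the SFB step with the pseudogradient taken at $y^k$ instead of $x^k$.

\begin{remark}
Each agent uses only its own samples and its own proximal operator. The agents share the parameters and a random seed, and exchange decisions twice per iteration. Algorithm \ref{algo_br} requires no communication.\fineass
\end{remark}

\subsection{Restricted cocoercive pseudogradient}

\begin{theorem}\label{theo_coco}
Let Assumption \ref{ass_coco} hold and $0<\eps\leq D^2/\beta$. Set $\gamma=\beta$, $\delta=R=D$, $\nu=0$ and $L=\lceil\log_2(3D^2/(\beta\tau))\rceil$. Then Algorithm \ref{algo_main} gives $\EE[\gap(\hat x)]\leq\eps$, and the expected number of samples per agent is
$$\mc O\Big(\frac{\sigma^2D^4}{\beta\eps^3}+\frac{N^2L^2\sigma^2D^2}{\eps^2}+\frac{NLD^2}{\beta\eps}\Big).$$
\end{theorem}
\begin{proof}
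See Appendix \ref{app_upper}.
\end{proof}

The leading term does not involve $N$, and the last term bounds the number of communication rounds.

\subsection{Restricted strongly monotone pseudogradient}

Here we first approach $x^*$ with the SFB iteration
\begin{equation}\label{eq_sfb}
x^{k+1}=\prox_{\gamma_kg}[x^k-\gamma_k\FVR(x^k)],\quad k\geq0,
\end{equation}
and then switch to the look-ahead.

\begin{theorem}\label{theo_strong}
Let Assumption \ref{ass_strong} hold, $\eps>0$ and $\Lambda=\ln(N\kappa)$. Set $\gamma=\mu/\ell^2$, $\nu=\mu/36$, $\delta^2=\tau/(\ell\Lambda)$, $R^2=20N\kappa^2\delta^2$ and $L=\lceil\log_2(20N\kappa^2)\rceil$. Start Algorithm \ref{algo_main} from the result of $\lceil\sigma^2/(\mu\delta)^2\rceil$ iterations of \eqref{eq_sfb} with batch size one and $\gamma_k=1/(\mu(k+1))$. Then $\EE[\gap(\hat x)]\leq\eps$, and the expected number of samples per agent, over both phases, is
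$$\mc O\Big(\frac{\kappa\Lambda\sigma^2}{\mu\eps}+\frac{N^2\Lambda\sigma^2}{\ell\eps}+N\kappa\Big).$$
\end{theorem}
\begin{proof}
See Appendix \ref{app_upper}.
\end{proof}

\subsection{Restricted strictly or merely monotone pseudogradient}

Without cocoercivity the step size must be of order $\eps$. To avoid a logarithmic loss, we visit the short scales more often and give them smaller weights.

\begin{theorem}\label{theo_mon}
Let Assumption \ref{ass_mon} hold and $0<\eps\leq GD$. Set $\delta=R=D$ and $\nu=0$. Let $L$ be the least positive integer with $2^L\geq75NL^2G^2D^2/\tau^2$, and let $Y=\sum_{j<L}(j+1)^2$. In place of \eqref{eq_default}, take
$$\pi_j=\frac{(j+1)^2}{Y},\quad S=\Big\lceil\frac{\sigma^2}{G^2}\Big\rceil,\quad\gamma=\frac{\tau L^2}{36HYG^2}.$$
Then Algorithm \ref{algo_main} gives $\EE[\gap(\hat x)]\leq\eps$, and the expected number of samples per agent is
$$\mc O\Big(\frac{N\sigma^2G^2D^4}{\eps^4}+\frac{N^2L^3\sigma^2D^2}{\eps^2}\Big),$$
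where $L=\mc O(\ln(NGD/\eps))$.
\end{theorem}
\begin{proof}
See Appendix \ref{app_upper}.
\end{proof}

\section{Lower bounds for all algorithms}

By an \textit{algorithm} we now mean any randomized procedure that knows the functions $g_i$ and the constants of the class. It requests samples from agents and at points of $\Omega$ chosen on the basis of all previous answers, and eventually returns some $\hat x\in\Omega$. It \textit{solves} a class if $\EE[\gap(\hat x)]\leq\eps$ for every game of the class with $N$ agents, in every dimension. Let $\mc Q(\eps)$ be the infimum, over these algorithms, of the worst-case expected total number of samples.

We consider the following regimes, where $c>0$ is a sufficiently small universal constant.
\begin{itemize}
\item[(C)] Assumption \ref{ass_coco}, with $\eps\leq c\min\{D^2/\beta,\beta\sigma^2\}$.
\item[(S)] Assumption \ref{ass_strong}, with $\kappa\geq10^3$ and $\eps\leq c\mu\min\{D^2,\sigma^2/\ell^2\}$.
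\item[(M)] Assumption \ref{ass_mon}, with $\eps\leq cGD$.
\end{itemize}

\begin{theorem}\label{theo_lower}
For every $N\geq2$, $\mc Q(\eps)$ is at least a universal positive multiple of
$$\frac{\sigma^2D^4}{\beta\eps^3}\text{ in (C)},\quad\frac{\kappa\sigma^2}{\mu\eps}\text{ in (S)},\quad\frac{\sigma^2G^2D^4}{\eps^4}\text{ in (M)}.$$
This remains true if the games are also required to be restricted strictly monotone, with indicator functions $g_i$, sample costs $f_i(\cdot,x_{-i},\xi_i)$ convex, and $\FF$ Lipschitz on all of $\Omega$ with constant $1/\beta$, $\ell$ and $G/D$, respectively.
\end{theorem}
\begin{proof}
See Appendix \ref{app_lower}.
\end{proof}

\begin{corollary}\label{cor_main}
Up to factors that depend only on $N$, $\mc Q(\eps)$ equals $\sigma^2D^4/(\beta\eps^3)$ in (C), and it equals $\sigma^2G^2D^4/\eps^4$ in (M), with or without strictness. In (S) it lies between $\kappa\sigma^2/(\mu\eps)$ and $\kappa\ln(\kappa)\sigma^2/(\mu\eps)$.
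\end{corollary}
\begin{proof}
It suffices to check that the first term dominates in Theorems \ref{theo_coco}--\ref{theo_mon}. In (C), $L^2=\mc O(D^2/(\beta\eps))$ and $D^2/(\beta\eps)\leq\sigma^2D^2/\eps^2$. In (S), $\sigma^2/(\mu\eps)\geq1$. In (M), $L^3=\mc O(NGD/\eps)$.
\end{proof}

\begin{remark}\label{rem_global}
Let the $g_i$ be indicator functions and $\operatorname{res}(x)=\operatorname{dist}(0,\FF(x)+\partial g(x))$. Convexity gives $\gap\leq D\operatorname{res}$, and global $\mu$-strong monotonicity gives $\gap\leq\operatorname{res}^2/(2\mu)$. For globally monotone and Lipschitz $\FF$, \cite[Theorem 2]{jlz} reaches $\EE[\operatorname{res}^2]\leq r^2$ with a sample count whose leading term is $\sigma^2/r^2$, up to logarithms. This yields the first column of Table \ref{table}. Up to logarithms, having the property only at the solution thus costs a factor $D^2/(\beta\eps)$, $\kappa$ and $(GD/\eps)^2$, respectively.\fineass
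\end{remark}

\begin{remark}
The games in Theorem \ref{theo_lower} have dimension polynomial in $1/\eps$. The theorem does not cover a fixed dimension, nor methods that reuse one realization of $\xi_i$ at several points.\fineass
\end{remark}

\section{Comparison with the classic forward--backward algorithm}

The step size bounds used in \cite[Section IV]{fg} are $\bar\gamma=2\beta$ under Assumption \ref{ass_coco} and $\bar\gamma=2\mu/\ell^2$ under Assumption \ref{ass_strong}. Within them, no choice of schedule can replace the look-ahead.

\begin{theorem}\label{theo_sfb}
In regime (C) or (S), fix $K$, deterministic step sizes $\gamma_k\in(0,\bar\gamma]$ and deterministic batch sizes $S_k$, for $k<K$. There exist a two-agent game of the class, with $n_1=n_2=2$, continuous $\FF$ and a unique SNE, and a point $x^0$ with the following property. If a point $\hat x$ chosen in the convex hull of the iterates $x^0,\dots,x^K$ of \eqref{eq_sfb} satisfies $\EE[\gap(\hat x)]\leq\eps$, then $\sum_kS_k$ is at least a universal positive multiple of
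$$\frac{\sigma^2D^6}{\beta^2\eps^4}\text{ in (C)},\qquad\frac{\kappa^2\sigma^2}{\mu\eps}\text{ in (S)}.$$
\end{theorem}
\begin{proof}
See Appendix \ref{app_sfb}.
\end{proof}

Here the game depends on the step sizes. Unlike in Theorem \ref{theo_lower}, we claim no bound on its global Lipschitz constant.

\section{Conclusion}

Monotonicity properties that hold only at a solution are enough to compute an $\eps$-Nash equilibrium with a dimension-free number of samples, but this number is polynomially larger than under the global properties. Evaluating the pseudogradient at a unilateral deviation attains the optimum, up to a factor $\ln\kappa$ in the strongly monotone case. Whether that factor is necessary, and the optimal dependence on the number of agents, remain open.

\appendices

\section{Auxiliary results}\label{app_aux}

Subtract $\langle\FF_i(x^*),x_i\rangle$ from $f_i(x,\xi_i)$ and add it to $g_i$. This changes neither the gap nor the iterates of Algorithms \ref{algo_br}, \ref{algo_main} and \eqref{eq_sfb}, since every direction used is an affine combination of samples. After the change, $x_i^*$ minimizes $g_i$. In the proofs of the upper bounds we may therefore assume
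\begin{equation}\label{eq_norm}
\FF(x^*)=0,\quad g_i\geq g_i(x_i^*)=0,\quad\EE\|\hat F_i(x,\xi_i)\|^2\leq\sigma_i^2.
\end{equation}
In particular, $\|\FF_i\|\leq\sigma_i$ on $\Omega$. For $x,y\in\Omega$ and $\lambda\geq0$, define
$$\begin{aligned}
\Phi_i(v;x,\lambda)&=\JJ_i(v,x_{-i})+\tfrac\lambda2\|v-x_i\|^2,\\
e_i(x,\lambda)&=\min_{v\in\Omega_i}\Phi_i(v;x,\lambda),\\
W(x,y)&=\langle\FF(y),x-y\rangle+g(x)-g(y).
\end{aligned}$$
The first lemma is a composite version of the weighted averaging bound in \cite{lacoste}.

\begin{lemma}\label{lem_inner}
For $\lambda>0$, the output $v=\mathrm{PR}_i(x,\lambda,m)$ satisfies $\EE[\Phi_i(v;x,\lambda)]\leq e_i(x,\lambda)+20\sigma_i^2/(\lambda m)$.
\end{lemma}
\begin{proof}
Write $\Phi=\Phi_i(\cdot;x,\lambda)=f+h$, with $f=f_i(\cdot,x_{-i})$. Let $\bar v$ minimize $\Phi$, let $\hat F^t$ be the sample of iteration $t$, and let $r_t=\EE\|v^t-\bar v\|^2$. Since $v^1=\prox_{g_i/\lambda}[x_i-\hat F^0/\lambda]$ and $\bar v=\prox_{g_i/\lambda}[x_i-\nabla f(\bar v)/\lambda]$, we have $r_1\leq4\sigma_i^2/\lambda^2$.

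For $t\geq1$, $v^{t+1}$ minimizes the $\frac{\lambda(t+2)}2$-strongly convex function $\langle\hat F^t,\cdot\rangle+h+\frac{\lambda t}4\|\cdot-v^t\|^2$. Hence
$$\begin{aligned}
&\langle\hat F^t,v^{t+1}-\bar v\rangle+h(v^{t+1})-h(\bar v)\leq\tfrac{\lambda t}4\|v^t-\bar v\|^2\\
&\qquad-\tfrac{\lambda(t+2)}4\|v^{t+1}-\bar v\|^2-\tfrac{\lambda t}4\|v^{t+1}-v^t\|^2.
\end{aligned}$$
Moreover, $f(v^{t+1})-f(\bar v)\leq\sigma_i\|v^{t+1}-v^t\|+\langle\nabla f(v^t),v^t-\bar v\rangle$, and in expectation $\nabla f(v^t)$ can be replaced with $\hat F^t$. Add the two inequalities and use $ab-\frac{\lambda t}4b^2\leq\frac{a^2}{\lambda t}$ with $a=\sigma_i+\|\hat F^t\|$ and $b=\|v^{t+1}-v^t\|$. This gives
$$\EE[\Phi(v^{t+1})]-\Phi(\bar v)\leq\tfrac{\lambda t}4r_t-\tfrac{\lambda(t+2)}4r_{t+1}+\tfrac{4\sigma_i^2}{\lambda t}.$$
Multiply by $t+1$ and sum over $t=1,\dots,m-1$. The right-hand side is at most $\frac\lambda2r_1+8(m-1)\sigma_i^2/\lambda\leq10(m-1)\sigma_i^2/\lambda$. The weights sum to $(m-1)(m+2)/2$, and convexity of $\Phi$ concludes the proof.
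\end{proof}

The second lemma turns a deviation at one scale into progress towards $x^*$. Its lower bound telescopes over the scales.

\begin{lemma}\label{lem_look}
Let $x\in\Omega$, $v\in\Omega_i$, $\lambda>0$ and $\Delta=e_i(x,4\lambda)-\Phi_i(v;x,\lambda)$. Let $y=(x_i+2^{-U}(v-x_i),x_{-i})$, with $U$ uniform on $[0,1]$. Then
$$(\ln2)\,\EE[W(x,y)]\geq\Delta,\qquad6\lambda\|y-x\|^2\geq\Delta.$$
\end{lemma}
\begin{proof}
Let $y(t)=(x_i+t(v-x_i),x_{-i})$, $\varphi(t)=f_i(y(t))$ and $\psi(t)=g_i(y_i(t))$. Both functions are convex and continuous on $[0,1]$. For almost every $t$,
$$W(x,y(t))=-t\varphi'(t)+\psi(0)-\psi(t)\geq-t(\varphi+\psi)'(t).$$
The density of $2^{-U}$ is $1/(t\ln2)$ on $[\frac12,1]$. Hence
$$(\ln2)\,\EE[W(x,y)]\geq\JJ_i(y(\tfrac12))-\JJ_i(y(1)).$$
The first claim follows from $e_i(x,4\lambda)\leq\JJ_i(y(\frac12))+\frac\lambda2\|v-x_i\|^2$. For the second, $e_i(x,4\lambda)\leq\Phi_i(v;x,4\lambda)$ gives $\Delta\leq\frac32\lambda\|v-x_i\|^2$, and $\|v-x_i\|\leq2\|y-x\|$.
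\end{proof}

Let $\omega^k$ be the weight used at iteration $k$ of Algorithm \ref{algo_main}, and set $\omega^0=1$, $y^0=x^0$.

\begin{lemma}\label{lem_master}
Let the parameters satisfy \eqref{eq_par}, and suppose that:
\begin{itemize}
\item[(a)] for $k=0,\dots,K$,
$$\begin{aligned}
\tfrac\gamma2\EE\|d^k\|^2\leq{}&\EE\big[\omega^k\langle\FF(y^k),y^k-x^*\rangle\big]\\
&-18\nu\,\EE\big[\omega^k\|y^k-x^*\|^2\big]+\tfrac{\tau}{2H};
\end{aligned}$$
\item[(b)] $\EE\|x^0-x^*\|^2\leq\delta^2$, $\gamma\tau\leq H\delta^2$ and $2^L\geq3\delta R/(\gamma\tau)$;
\item[(c)] $\gamma\|\FF(x)\|\leq\max\{\delta,\|x-x^*\|\}$ on $\Omega$;
\item[(d)] either $R=D$, or for all $x\in\Omega$ the best responses $\bar x_i$ to $x_{-i}$ satisfy $\sum_i\|\bar x_i-x_i\|^2\leq R^2\|x-x^*\|^2/(5\delta^2)$.
\end{itemize}
Then $\EE[\gap(\hat x)]\leq4\tau=\eps$.
\end{lemma}
\begin{proof}
\textit{One iteration.} Let $V^k=\frac12\|x^k-x^*\|^2+\gamma g(x^k)$ and
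$$s^{k+1}=(x^k-x^{k+1})/\gamma-d^k\in\partial g(x^{k+1}).$$
Set $\tilde V^k=V^k+\frac{\gamma^2}2\|s^k\|^2$. Since $\langle s^{k+1},x^{k+1}-x^*\rangle\geq g(x^{k+1})$,
\begin{equation}\label{eq_step}
\begin{aligned}
\tilde V^{k+1}&\leq\tfrac12\|x^{k+1}+\gamma s^{k+1}-x^*\|^2\\
&=\tfrac12\|x^k-\gamma d^k-x^*\|^2.
\end{aligned}
\end{equation}
In particular, $\tilde V^{k+1}$ is integrable. For $k=0$, (a) and (b) give $\EE[\tilde V^1]\leq\frac{\delta^2}2+\frac{\gamma\tau}{2H}\leq\delta^2$.

Let $k\geq1$. Since $\EE[\omega^k|x^k]=1$, we have $\EE[d^k|x^k]=\EE[\omega^k\FF(y^k)|x^k]$. Since $g\geq0$,
$$\langle\FF(y),x-x^*\rangle\geq\langle\FF(y),y-x^*\rangle+W(x,y)-g(x).$$
Expanding \eqref{eq_step} and using (a), we obtain
\begin{equation}\label{eq_step2}
\EE[\tilde V^{k+1}]\leq\EE[V^k]-\gamma\EE[\omega^kP^k]+\tfrac{\gamma\tau}{2H},
\end{equation}
where $P^k=W(x^k,y^k)+18\nu\|y^k-x^*\|^2$.

\textit{Sum over the scales.} Condition on $x^k=x$ and on the scale $j$. If agent $i$ is drawn, then
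$$\|y^k-x^*\|^2\geq\tfrac12\|y^k-x\|^2+\|x-x^*\|^2-2\|x_i-x_i^*\|^2.$$
The last two terms have a nonnegative average over $i$, because $N\geq2$. Since $9\geq6/\ln2$, Lemma \ref{lem_look} gives
$$\EE[P^k|x,j]\geq\frac{1+\nu/\lambda_j}{\ln2}\,\EE[\Delta|x,j]=\frac{\EE[\Delta|x,j]}{q_j\ln2}.$$
By Lemma \ref{lem_inner},
$$N\,\EE[\Delta|x,j]\geq\sum_i\big(e_i(x,\lambda_{j+1})-e_i(x,\lambda_j)\big)-\frac{20\sigma^2}{\lambda_jm_j}.$$
By \eqref{eq_par}, $\sum_j20\sigma^2/(\lambda_jm_j)\leq\tau$ and $\pi_j\omega_j=q_j/Z$. Therefore $\EE[\omega^kP^k|x]\geq(\Gamma(x)-\tau)/H$, where
$$\Gamma(x)=\sum_i\big(e_i(x,\lambda_L)-e_i(x,\lambda_0)\big)\geq0.$$
Now \eqref{eq_step2} becomes
$$\EE[\tilde V^{k+1}]\leq\EE[V^k]-\tfrac\gamma H\big(\EE[\Gamma(x^k)]-\tfrac32\tau\big).$$
Recall that $K-1\leq H\delta^2/(\gamma\tau)\leq K$. Summing over $k$ gives
\begin{equation}\label{eq_gamma}
\frac1K\sum_{k=1}^K\EE[\Gamma(x^k)]\leq\frac52\tau.
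\end{equation}
It also gives $\EE[\tilde V^k]\leq\frac52\delta^2$ for $1\leq k\leq K$, so that
\begin{equation}\label{eq_bounded}
\EE\|x^k-x^*\|^2+\gamma^2\EE\|s^k\|^2\leq5\delta^2.
\end{equation}

\textit{The extreme scales.} We have $\gap=\Gamma+\Gamma_1+\Gamma_2$, with
$$\begin{aligned}
\Gamma_1(x)&=\textstyle\sum_i(\JJ_i(x)-e_i(x,\lambda_L)),\\
\Gamma_2(x)&=\textstyle\sum_i(e_i(x,\lambda_0)-e_i(x,0)).
\end{aligned}$$
The vector $\FF_i(x^k)+s_i^k$ is a subgradient of $\JJ_i(\cdot,x_{-i}^k)$ at $x_i^k$. Hence $\Gamma_1(x^k)\leq\|\FF(x^k)+s^k\|^2/(2\lambda_L)$. By (c), \eqref{eq_bounded} and (b),
$$\EE[\Gamma_1(x^k)]\leq6\delta^2/(\gamma^2\lambda_L)\leq\tau.$$
Next, $\Gamma_2(x)\leq\frac{\lambda_0}2\sum_i\|\bar x_i-x_i\|^2$. Thus (d) and \eqref{eq_bounded} give $\EE[\Gamma_2(x^k)]\leq\lambda_0R^2/2=\tau/2$. Adding these two bounds to \eqref{eq_gamma} proves the claim.
\end{proof}

\section{Proofs of Theorems \ref{theo_coco}, \ref{theo_strong} and \ref{theo_mon}}\label{app_upper}

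The expected number of samples per agent in Algorithm \ref{algo_main} is at most
\begin{equation}\label{eq_count}
3KS+\frac KN\sum_{j<L}\pi_jm_j.
\end{equation}
Condition (b) of Lemma \ref{lem_master} implies $K\leq2H\delta^2/(\gamma\tau)$. With the choice \eqref{eq_default}, $\sum_j\pi_jm_j\leq2+20\sigma^2A^2/(Z\tau)$, so \eqref{eq_count} is at most
\begin{equation}\label{eq_count2}
\frac{28\sigma^2A^2\delta^2}{\gamma\tau^2}+\frac{6H^2\sigma^2\delta^2}{\tau^2}+\frac{8H\delta^2}{\gamma\tau}.
\end{equation}
With the same choice, $\omega^k=1$ and $\EE\|d^k\|^2\leq\EE\|\FF(y^k)\|^2+\tau/(\gamma H)$. Hence (a) follows if, for all $y\in\Omega$,
\begin{equation}\label{eq_a}
\tfrac\gamma2\|\FF(y)\|^2+18\nu\|y-x^*\|^2\leq\langle\FF(y),y-x^*\rangle.
\end{equation}

\subsection{Proof of Theorem \ref{theo_coco}}
Assumption \ref{ass_coco} gives \eqref{eq_a} and $\beta\|\FF(x)\|\leq\|x-x^*\|$, hence (a) and (c). Condition (b) holds by the choice of $L$ and because $H\geq1$ and $\beta\tau\leq D^2$. Condition (d) holds since $R=D$. Finally, insert $A^2\leq4D^2/\tau$ and $H\leq NL$ in \eqref{eq_count2}.\fineass

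\subsection{Proof of Theorem \ref{theo_strong}}
In the first phase, let $r_k$ be the mean squared distance from $x^*$. By \eqref{eq_norm} and nonexpansiveness of the proximal operator, $r_{k+1}\leq(1-2\mu\gamma_k)r_k+\gamma_k^2\sigma^2$. Induction gives $r_k\leq\sigma^2/(\mu^2k)$ for $k\geq1$. The second phase therefore starts with $\EE\|x^0-x^*\|^2\leq\delta^2$, after $\lceil\kappa\Lambda\sigma^2/(\mu\tau)\rceil$ samples per agent.

Both terms on the left of \eqref{eq_a} are at most $\frac\mu2\|y-x^*\|^2$, so (a) holds. Condition (c) holds because $\gamma\ell\leq1$.

For (b), $\Lambda\geq\ln2$ gives $3\delta R/(\gamma\tau)=3\sqrt{20N}\kappa^2/\Lambda\leq2^L$. Moreover,
\begin{equation}\label{eq_lambda0}
\lambda_0=\frac{\mu\Lambda}{20N\kappa}\geq\frac{\nu}{N\kappa}.
\end{equation}
Thus $\lambda_{L-1}\geq100\nu$, $Z\geq q_{L-1}\geq0.99$ and $H\geq N/2$. It follows that $\kappa H\geq\Lambda$, which is $\gamma\tau\leq H\delta^2$.

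For (d), let $y=(\bar x_i,x_{-i})$. Optimality of $\bar x_i$ gives $\langle\FF_i(y),\bar x_i-x_i^*\rangle\leq-g_i(\bar x_i)\leq0$. Hence
$$\begin{aligned}
\mu\|y-x^*\|^2&\leq\langle\FF_{-i}(y),x_{-i}-x_{-i}^*\rangle\\
&\leq\ell\|y-x^*\|\,\|x-x^*\|.
\end{aligned}$$
Therefore $\|\bar x_i-x_i\|\leq2\kappa\|x-x^*\|$, which implies (d).

By \eqref{eq_lambda0}, at most $1+\log_4(N\kappa)$ scales have $\lambda_j<\nu$. The others contribute at most $2\nu^{-1/2}$ to $A$. Hence $A^2=\mc O(\Lambda^2/\mu)$. Also $H\leq NL=\mc O(N\Lambda)$. Inserting these bounds in \eqref{eq_count2} concludes the proof.\fineass

\subsection{Proof of Theorem \ref{theo_mon}}
Here $Z=L$, $\omega_j=1/(L\pi_j)$ and $L^2\leq Y\leq L^3$. Let $B=36G^2Y/L^2$, so that $\gamma=\tau/(HB)$.

Every estimate $\FVR$ has second moment at most $2G^2\leq B$. For $k\geq1$, $\EE[\omega^k]=1$ and $1\leq\EE[(\omega^k)^2]\leq2Y/L^2$. By Minkowski's inequality,
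$$\EE\|d^k\|^2\leq2G^2\EE[(1+2\omega^k)^2]\leq18G^2\EE[(\omega^k)^2]\leq B.$$
Together with restricted monotonicity, this gives (a). Since $\gamma\leq\tau/G^2$ and $\tau\leq GD$, we have $\gamma\tau\leq D^2\leq HD^2$ and $\gamma G\leq D$. Also, $3D^2/(\gamma\tau)\leq75NL^2G^2D^2/\tau^2\leq2^L$. So (b) and (c) hold, and (d) holds since $R=D$.

For the sample count, $K\leq35N^2YG^2D^2/\tau^2$, $S\leq2\sigma^2/G^2$ and $m_j\leq2+40\cdot2^{-j}\sigma^2D^2/\tau^2$. Since $\sum_{j\geq0}(j+1)^22^{-j}=12$,
$$\textstyle\sum_j\pi_jm_j\leq2+480\sigma^2D^2/(Y\tau^2).$$
Inserting these bounds in \eqref{eq_count} concludes the proof.\fineass

\section{Proof of Theorem \ref{theo_lower}}\label{app_lower}

It suffices to treat $N=2$, as further agents can be given $\Omega_i=\{0\}$ and zero cost. The game has $T$ stages. At stage $k$, agent 1 has a long and almost flat profitable direction, which the noise conceals. Once agent 1 moves along it, agent 2 profits from a short move, which closes stage $k$ and opens stage $k+1$.

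\subsection{The games}
Fix $r\in\{1,2\}$, an integer $T\geq1$ and $R,\theta,\zeta,\mu>0$. Let $\eta=5\eps/R$, and suppose that
\begin{equation}\label{eq_cond}
\begin{aligned}
&\theta\leq\zeta,&&16\zeta^2T\leq R^2,&&3R\leq D,\\
&\zeta\geq90\eps/\sigma,&&8\mu R\leq\eta,&&5\mu\zeta T\leq\eta.
\end{aligned}
\end{equation}
These conditions imply $\eta\leq\sigma/72$. Set
$$p=\frac{4\eta^2}{\sigma^2},\quad Q=\frac{T}{10p},\quad M=\Big\lceil\frac{20(Q+1)R^2}{\theta^2}\Big\rceil.$$
The decisions are $x=(u,z)$, and the $g_i$ are the indicator functions of
$$\begin{aligned}
\Omega_1&=\{u\in\RR^{T\times M}:\|u\|\leq R\},\\
\Omega_2&=\{z\in[0,4\zeta]^{T\times M}:\|z\|\leq R\}.
\end{aligned}$$
The diameter of $\Omega$ is at most $3R\leq D$.

The game is indexed by $h\in\{1,\dots,M\}^T$. We call $u_k=u_{k,h_k}$ and $z_k=z_{k,h_k}$ the \textit{hidden} coordinates, and put $z_0=2\zeta$. Let $[\cdot]_0^1$ be the projection onto $[0,1]$. For $k=1,\dots,T$, define
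$$\begin{aligned}
&\bar a_k=\big[\min\{z_{k-1}/\zeta-1,\;3-z_k/\zeta\}\big]_0^1,\\
&a=\frac{\bar a}{\max\{1,\|\bar a\|\}},\quad b_k=(u_k-\theta)_+,\quad w_k=4-\frac{z_k}\zeta.
\end{aligned}$$
Let $x^*=(u^*,z^*)$ have hidden coordinates $u_k^*=r\theta$ and $z_k^*=4\zeta$, and zeros elsewhere. By \eqref{eq_cond}, $x^*\in\Omega$ and $\|x^*\|^2\leq20\zeta^2T$.

Each realization $\xi_i=(\chi,\chi')$ consists of independent Bernoulli variables with means $p$ and $p'=p/T$. The sample costs are
$$\begin{aligned}
f_1(x,\xi_1)&=-\frac\chi p\,\eta\sum_ka_ku_k+\frac\mu2\Big\|u-\frac{\chi'}{p'}u^*\Big\|^2,\\
f_2(x,\xi_2)&=\eta\sum_kb_kw_k^r+\frac\mu2\Big\|z-\frac{\chi'}{p'}z^*\Big\|^2.
\end{aligned}$$
Since $a$ depends only on $z$, and $b\geq0$ only on $u$, each cost is a convex quadratic function of its owner's decision. Up to additive constants, the expected costs are obtained by replacing $\chi/p$ and $\chi'/p'$ with $1$.

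Thus $\FF(x)=\FF^0(x)+\mu(x-x^*)$, where $\FF^0$ is supported on the hidden coordinates, with entries
$$\FF^0_{u_k}=-\eta a_k,\qquad\FF^0_{z_k}=-(r\eta/\zeta)\,b_kw_k^{r-1}.$$
At $x^*$ we have $a=0$, together with $b=0$ if $r=1$ and $w=0$ if $r=2$. Hence $\FF(x^*)=0$ and $x^*$ is an SNE.

If $a_k>0$, then $w_k>1$. Since $a_k\leq1$, it follows that
\begin{equation}\label{eq_key}
b_kw_k^r\geq a_kb_k\geq a_k(u_k-\theta).
\end{equation}
Consequently,
\begin{equation}\label{eq_rm}
\begin{aligned}
\langle\FF^0(x),x-x^*\rangle&=\eta\sum_k\big(a_k(r\theta-u_k)+rb_kw_k^r\big)\\
&\geq(r-1)\,\eta\sum_k\big(\theta a_k+b_kw_k^r\big)\geq0.
\end{aligned}
\end{equation}
So $\FF$ is restricted $\mu$-strongly monotone, and $x^*$ is the only SNE.

The map $z\mapsto\bar a$ is $(\sqrt2/\zeta)$-Lipschitz, and $a$ is the projection of $\bar a$ onto the unit ball. Also, $b_k\leq R$ and $w_k\leq4$. Hence $\FF^0$ is Lipschitz on $\Omega$ with constant
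\begin{equation}\label{eq_lip}
\frac{\sqrt2\eta}\zeta\ \text{ if }r=1,\qquad\frac{10\eta}\zeta+\frac{2\eta R}{\zeta^2}\ \text{ if }r=2.
\end{equation}

By \eqref{eq_cond}, $\|\FF_1\|\leq2\eta\leq\sigma/2$ and $\|\FF_2\|\leq9\eta R/\zeta\leq\sigma/2$ on $\Omega$. The largest variances of the two agents sum to at most
$$\eta^2/p+\mu^2\|x^*\|^2/p'\leq2\eta^2/p=\sigma^2/2.$$
Thus Standing Assumption \ref{sa_noise} holds.

\subsection{The gap is large until the last stage}
We claim that
\begin{equation}\label{eq_large}
z_T\leq2\zeta\quad\Longrightarrow\quad\gap(x)\geq\eta R/2=5\eps/2.
\end{equation}
Let $k\geq1$ be the least index with $z_k\leq2\zeta$. Then $z_{k-1}\geq2\zeta$, so $\bar a_k=1$ and $\|a\|=1$. By moving to the vector with hidden coordinates $Ra$ and zeros elsewhere, agent 1 saves at least
$$\textstyle\eta R-\eta\sum_ka_ku_k-2\mu R^2.$$
By moving to $z^*$, agent 2 saves at least
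$$\textstyle\eta\sum_kb_kw_k^r\geq\eta\sum_ka_ku_k-\eta\theta\sqrt T,$$
where we used \eqref{eq_key}. Both $2\mu R^2$ and $\eta\theta\sqrt T$ are at most $\eta R/4$, so \eqref{eq_large} follows.

\subsection{Each stage takes many samples}
Suppose that an algorithm uses at most $Q/5$ samples in expectation for every $h$. Draw $h$ uniformly. Let $(\chi_t,\chi_t')$ be the realization used for the $t$-th sample, whichever agent is queried. Let $l_0=0$ and $l_t=\min\{T,\chi_1+\dots+\chi_t\}$.

Call $x$ \textit{$l$-blind} if $u_k\leq\theta$ and $z_k\leq\zeta$ for all $k>l$. At such a point:
\begin{itemize}
\item $b_k=0$ for $k>l$, and $\bar a_k=0$ for $k>l+1$;
\item $\bar a_{l+1}=[z_l/\zeta-1]_0^1$, if $l<T$.
\end{itemize}
So $a$ and $b$ do not change if the hidden coordinates with $k>l$ are set to zero.

Consider a simulated run with the same random variables. Its $t$-th answer is computed with $\chi'_t$ replaced by $0$, and with $a$ and $b$ evaluated after setting to zero the hidden coordinates with $k>l_{t-1}$. This answer involves $h_{l_{t-1}+1}$ only if $\chi_t=1$, and it involves no later index. Hence it depends on $h$ only through $h_1,\dots,h_{l_t}$.

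Fix the Bernoulli variables and the random seed of the algorithm. The $t$-th point of the simulated run, be it a query or the output, is then a function of $h_1,\dots,h_{l_{t-1}}$. The remaining indices are independent of it and uniform. A point of $\Omega$ has at most $2R^2/\theta^2$ entries larger than $\theta$, and $\theta\leq\zeta$. So the $t$-th point fails to be $l_{t-1}$-blind with probability at most $2R^2/(\theta^2M)$.

Let $n=\lfloor Q\rfloor$. We exclude four events:
\begin{itemize}
\item for some $t\leq n+1$, the $t$-th simulated point is not $l_{t-1}$-blind (probability at most $1/10$, by the choice of $M$);
\item $\chi_t'=1$ for some $t\leq n$ (at most $Qp'=1/10$);
\item $l_n=T$ (at most $Qp/T=1/10$);
\item the true run uses more than $Q$ samples (at most $1/5$).
\end{itemize}
Outside these events, the two runs coincide by induction on $t$, and the output is $l$-blind for some $l<T$. By \eqref{eq_large}, $\gap(\hat x)\geq5\eps/2$ with probability at least $1/2$. Hence $\EE[\gap(\hat x)]>\eps$ for some $h$. For any class that contains these games, we conclude that
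\begin{equation}\label{eq_lb}
\mc Q(\eps)\geq\frac Q5=\frac{T\sigma^2R^2}{5000\,\eps^2}.
\end{equation}

\subsection{Choice of the parameters}
\textit{Regime (C).} Take $r=2$, $R=D/3$, $\theta=2\beta\eta$, $\zeta^2=8\beta\eta R=40\beta\eps$ and $T=\lfloor R^2/(16\zeta^2)\rfloor$. Take $\mu\leq1/(4\beta)$ small enough for the last two conditions in \eqref{eq_cond}. The other conditions, and $T\geq1$, hold when $c$ is small. By \eqref{eq_rm},
$$2\beta\|\FF^0\|^2\leq\eta\theta\sum_ka_k+\frac\eta R\sum_kb_k^2w_k^2\leq\langle\FF^0,x-x^*\rangle.$$
Therefore
$$\beta\|\FF\|^2\leq2\beta\|\FF^0\|^2+2\beta\mu^2\|x-x^*\|^2\leq\langle\FF,x-x^*\rangle.$$
Since $\zeta\leq R/4$, the constant in \eqref{eq_lip} is at most $9/(16\beta)$, so $\FF$ is $(1/\beta)$-Lipschitz. Here $T$ is of order $D^2/(\beta\eps)$, and \eqref{eq_lb} gives the claim.

\textit{Regime (S).} Take the given $\mu$, $r=1$ and $R^2=5\eps/(8\mu)$, so that $\eta=8\mu R$. Take $\theta=\zeta=4\eta/\ell=32R/\kappa$ and $T=\lfloor\kappa/20\rfloor$. Then $5\mu\zeta T\leq\eta$ and $16\zeta^2T\leq820R^2/\kappa\leq R^2$. The remaining conditions in \eqref{eq_cond} read $R\leq D/3$ and $R\leq2\sigma/(9\ell)$, and hold when $c$ is small. By \eqref{eq_lip}, $\FF$ is Lipschitz with constant $\sqrt2\ell/4+\mu\leq\ell$. Now \eqref{eq_lb} gives the claim.

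\textit{Regime (M).} Take $r=1$, $R=D/3$, $\theta=\zeta=90\eps/G$ and $T=\lfloor R^2/(16\zeta^2)\rfloor$. Take $\mu\leq G/(2D)$ small enough for \eqref{eq_cond}. By \eqref{eq_lip}, $\FF$ is Lipschitz with constant $\sqrt2G/(6D)+\mu\leq G/D$, so $\|\FF\|\leq G$. Here $T$ is of order $G^2D^2/\eps^2$, and \eqref{eq_lb} gives the claim.\fineass

\section{Proof of Theorem \ref{theo_sfb}}\label{app_sfb}

The idea is to let the gradient of agent 1 change direction along the SFB trajectory, so that this agent never travels far. Let $\eta=5\eps/R$ and $\theta=\bar\gamma\eta$, with the following parameters.
\begin{itemize}
\item In (C): $R=\zeta=D/3$, $\mu=\eta/(8R)$ and $\rho=4\beta\eta^2$.
\item In (S): $R^2=5\eps/(8\mu)$, $\zeta=4\eta/\ell$ and $\rho=\mu\zeta^2$.
\end{itemize}
In both cases $\eta=8\mu R$. When $c$ is small, we also have $\theta\leq R/4$, $\zeta\leq R\leq D/3$, $\mu\bar\gamma<1$ and $p:=8\rho^2/(\zeta\sigma)^2\leq1$.

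Agent 1 chooses $u\in\RR^2$ with $\|u\|\leq R$. Agent 2 chooses $(z,t)\in[0,\zeta]\times[0,R]$. The $g_i$ are the indicator functions of these sets. Let $w=1-z/\zeta$ and $b=(\|u\|-\theta)_+$. Let $\phi:[0,R]\to\RR^2$ be a continuous map with $\|\phi\|=1$, to be chosen below. With $\chi$ a Bernoulli variable of mean $p$, the sample costs are
$$\begin{aligned}
f_1&=\eta w^2\langle\phi(t),u\rangle+\tfrac\mu2\|u\|^2,\\
f_2&=(\eta b+\rho\chi/p)\,w^2+\tfrac\mu2t^2.
\end{aligned}$$
They are convex in their owners' decisions. The pseudogradient
$$\FF(x)=\col\big(\eta w^2\phi(t)+\mu u,\;-2(\eta b+\rho)w/\zeta,\;\mu t\big)$$
vanishes at $x^*=(0,\zeta,0)$. Since $\langle\phi,u\rangle\geq-b-\theta$,
\begin{equation}\label{eq_ex}
\langle\FF,x-x^*\rangle\geq\mu(\|u\|^2+t^2)+(\eta b+2\rho-\eta\theta)w^2.
\end{equation}
In both cases $\eta\theta\leq\rho$. So the right-hand side is positive for $x\neq x^*$, and $x^*$ is the only SNE.

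\textit{Membership in (C).} When $c$ is small, $4\beta(\eta R+\rho)\leq\zeta^2$. Since also $2\beta\mu\leq1$,
$$\beta\|\FF\|^2\leq\mu(\|u\|^2+t^2)+(2\beta\eta^2+\eta b+\rho)w^2.$$
This equals the right-hand side of \eqref{eq_ex}, so Assumption \ref{ass_coco} holds. Moreover, $\rho\leq\eta R$ and $\eps\leq c\sigma D$ give $\|\FF\|\leq5\eta\leq\sigma/2$.

\textit{Membership in (S).} Since $\rho w^2=\mu(z-\zeta)^2$, \eqref{eq_ex} gives restricted $\mu$-strong monotonicity. The three blocks of $\FF$ have norms at most
$$\tfrac\ell4|z-\zeta|+\mu\|u\|,\qquad\tfrac\ell2\|u\|+2\mu|z-\zeta|,\qquad\mu t.$$
Hence $\|\FF\|\leq(\ell/2+2\mu)\|x-x^*\|\leq\ell\|x-x^*\|$, and Assumption \ref{ass_strong} holds. Moreover, $\|\FF\|\leq3\ell R\leq\sigma/2$ when $c$ is small.

In both cases the variance is at most $4\rho^2/(\zeta^2p)=\sigma^2/2$, so Standing Assumption \ref{sa_noise} holds.

\textit{The trajectory.} Let $t^0=R$ and $\alpha^0=0$. Let $\varsigma_k=1$ if $\alpha^k\geq0$ and $\varsigma_k=-1$ otherwise, and set
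$$t^{k+1}=(1-\mu\gamma_k)t^k,\qquad\alpha^{k+1}=(1-\mu\gamma_k)\alpha^k-\gamma_k\eta\varsigma_k.$$
By induction, $|\alpha^k|\leq\theta$. The numbers $t^k$ are distinct, so we can choose $\phi$ with $\phi(t^k)=(\varsigma_k,0)$ for all $k<K$, by interpolating its angle.

Start \eqref{eq_sfb} from $x^0=(0,0,R)$. If every sampled $\chi$ is zero, then $b=0$ at each iterate and $x^k=((\alpha^k,0),0,t^k)$. Every point in the convex hull of these iterates has $w=1$ and $\|u\|\leq\theta$. There, by moving to $-R\phi(t)$, agent 1 saves at least
$$\eta R-\eta\theta-\mu R^2/2\geq\eta R/2=5\eps/2.$$
If $\sum_kS_k\leq1/(2p)$, this happens with probability at least $1/2$, and so $\EE[\gap(\hat x)]>\eps$. Finally, $1/(2p)=\zeta^2\sigma^2/(16\rho^2)$. This is a universal multiple of $\sigma^2D^6/(\beta^2\eps^4)$ in (C), and of $\kappa^2\sigma^2/(\mu\eps)$ in (S).\fineass

\end{document}
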